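# THE RELAXATION METHOD WITHOUT A POTENTIAL: A SHARP THRESHOLD FOR THE MAXIMAL-DISTANCE CONTROL

Claude

*Autonomous unpublished manuscript*

Bregman [1] established his relaxation method under two controls, the cyclic control and the control of maximal distance. When the distance comes from a convex function $f$, a step of the method involves only $g=\nabla f$. The step remains defined when $g$ is a strongly monotone Lipschitz mapping with no potential. We determine how far the theorem on the maximal-distance control extends to linear mappings of this kind in Hilbert space.

Let $\theta\le\pi/4$ be the angle of asymmetry of $g$, and let $\kappa$ be the condition number of a consistent family of closed convex sets, both measured in the norm given by the symmetric part of $g$. The method converges if $\kappa\le 2^{\pi/(4\theta)-8}$. On the other hand, we construct a finite system of linear equations with $\kappa\le5\cdot2^{\pi/(4\theta)}$ on which it cycles. The critical condition number is thus found up to an absolute factor.

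An exponential bound, without the sharp exponent, also holds for small Lipschitz perturbations of the gradient of a smooth strongly convex function. For linear $g$ and equations in $p$ unknowns, the largest angle admissible for every $\kappa$ lies between the orders $p^{-1/2}$ and $p^{-1/3}$. We do not close this last gap.

For orthogonal projections the maximal-distance control is studied in [2–4]. The closest non-symmetric results concern random control under a spectral condition [5], greedy tensor algorithms with a sufficiently small skew part in finite dimension [6], and greedy relaxation under generalized diagonal dominance [7]. For the process considered here we know of no earlier general bound beyond the elementary one in Note 1, which needs $\kappa=O(1/\theta)$.

## 1. Convergence when there is no potential

Let $A_i$, $i\in I$, be closed convex sets in a real Hilbert space $X$, with non-empty intersection $R$. Put
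$$\rho(x)=\sup_i\operatorname{dist}(x,A_i),\qquad d(x)=\operatorname{dist}(x,R).$$
Clearly $\rho\le d$. The *condition number* of the family is the least $\kappa\le\infty$ for which $d\le\kappa\rho$ on $X$.

Let $g:X\to X$ be strongly monotone and Lipschitz. The *$g$-projection* of $y$ onto a closed convex set $A$ is the point $x\in A$ such that
$$(g(x)-g(y),\,z-x)\ge0\quad\text{for all }z\in A.\tag{1.1}$$
It exists and is unique by the contraction principle. For $g=\nabla f$ it is the $D$-projection of [1]. For a hyperplane, (1.1) says that $g(x)-g(y)$ is normal to it, as in [1, (2.7)–(2.8)].

We start from any $x^0$ and take for $x^k$ the $g$-projection of $x^{k-1}$ onto a set farthest from $x^{k-1}$. As in [1, Theorem 2], such a set is assumed to exist. We write $\Delta_k=x^k-x^{k-1}$ and $\delta_k=|\Delta_k|$. By the choice of the set,
$$\rho(x^{k-1})\le\delta_k.\tag{1.2}$$

***Lemma 1***

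For every $k\ge1$ and $y\in X$,
$$(g(x^k)-g(x^{k-1}),\,x^k-y)\le|g(x^k)-g(x^{k-1})|\,\rho(y).$$

*Proof.* Let $w$ be the point nearest to $y$ in the set used at step $k$. Write $x^k-y=(x^k-w)+(w-y)$. The first term contributes at most zero by (1.1), and $|w-y|\le\rho(y)$. ∎

We shall take for $y$ both common points and earlier iterates. The use of earlier iterates goes back to Jones [2].

Suppose first that $g$ is linear. Taking the symmetric part of the form $(gx,y)$ as the scalar product, we have
$$g=1+K,\qquad K^*=-K,\qquad\|K\|\le\tan\theta\tag{1.3}$$
for some $\theta\in(0,\pi/2)$. In particular $|gv|\le|v|/\cos\theta$.

We shall add the inequalities of Lemma 1 with weights depending on the age of $y$, and estimate the sum by Fourier analysis. This is the multiplier technique of Zames and Falb [8]. The next lemma supplies the weights.

***Lemma 2***

Let $0<\alpha\le1/16$ and $\theta=\pi\alpha/2$. Put $b=2^{13-1/\alpha}$, $a=4\alpha b$, $r=1-a$, $s=1-b$, and
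$$h(\zeta)=\frac12+(1-s\zeta)^\alpha\,\frac{1+r\zeta}{2(1-r\zeta)}=\sum_{m\ge0}h_m\zeta^m.$$
Then:

(1) $h_m=\gamma r^m+u_m$, where $\frac12+4\alpha\le\gamma<1$ and $u_m$ decreases from $u_0=1-\gamma$ to zero;

(2) for $|\zeta|=1$ and real $\tau$ with $|\tau|\le\tan\theta$,
$$\operatorname{Re}\,[(1+i\tau)h(\zeta)]\ge\frac12-\alpha+\frac{a}{4|1-r\zeta|^2}.$$

*Proof.* Note that $b\le1/8$, $a\le b/4$ and $\theta\le\pi/32$.

1\. Write $P(\zeta)=(1-s\zeta)^\alpha=1-\sum_{m\ge1}p_m\zeta^m$. The $p_m$ are positive and decreasing, since $p_1=\alpha s$ and $p_{m+1}/p_m=s(m-\alpha)/(m+1)$. We have $h=(1-P)/2+P/(1-r\zeta)$. Since $s<r$, this gives $h_m=\gamma r^m+u_m$ with
$$\gamma=P(1/r),\qquad u_0=1-\gamma,\qquad u_m=\frac{p_m}2+\sum_{j\ge1}p_{m+j}r^{-j}\quad(m\ge1).$$
The $u_m$ with $m\ge1$ decrease to zero, and $u_1=ru_0-p_1/2<u_0$. Finally,
$$\gamma=\Big(\frac{b-a}{r}\Big)^\alpha\ge\Big(\frac b2\Big)^\alpha=2^{12\alpha-1}\ge\frac12+4\alpha.$$

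2\. By symmetry and continuity we may take $\zeta=e^{i\omega}$ with $0<\omega<\pi$. Write $1+i\tau=e^{i\varphi}/\cos\varphi$, where $|\varphi|\le\theta$. The argument of $1-s\zeta$ is $-\psi$, where
$$0<\psi<\frac\pi2,\qquad\cot\psi=\frac{1-s\cos\omega}{s\sin\omega}.$$
With $\chi=\varphi-\alpha\psi$ we obtain
$$\operatorname{Re}\,[(1+i\tau)h]=\frac12+\frac{|P|}{\cos\varphi}\cdot\frac{a(1-a/2)\cos\chi-r\sin\omega\sin\chi}{|1-r\zeta|^2}.\tag{1.4}$$
Here $-2\theta\le\chi\le\alpha(\pi/2-\psi)$, so that $\cos\chi\ge\cos2\theta$ and $\sin\chi\le\alpha\cot\psi$. Hence
$$r\sin\omega\sin\chi\le\frac{\alpha rb}{s}+\alpha r(1-\cos\omega)\le\frac{2a}7+\frac\alpha2|1-r\zeta|^2.$$
The last numerator in (1.4) is therefore at least $a/2-(\alpha/2)|1-r\zeta|^2$. Since $b^\alpha\le|P|\le2^\alpha$, the factor $|P|/\cos\varphi$ lies between $1/2$ and $2$. Statement (2) follows. ∎

***Theorem 1***

Let $g$ satisfy (1.3), and suppose that
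$$d(x^n)\le2^{\pi/(4\theta)-8}\rho(x^n)\tag{1.5}$$
for all sufficiently large $n$. Then $x^n$ converges in norm, at a geometric rate, to a point of $R$. In particular, this holds for every $x^0$ if the condition number is at most $2^{\pi/(4\theta)-8}$.

*Proof.* Discarding some initial terms, we assume (1.5) for all $n$. Put $\alpha=2\theta/\pi$ and $\kappa=2^{1/(2\alpha)-8}$. If $\kappa<1$, then $x^0\in R$ and the sequence is constant. Otherwise $\alpha\le1/16$ and Lemma 2 applies. In its notation, $a\kappa^2=\alpha/2$.

1\. Fix $n$, and put $\sigma=\sum_{k=1}^n\delta_k^2$. Let $z^j$ be the point of $R$ nearest to $x^j$. For $j<0$ put $x^j=z^j=z^0$, so that $\Delta_0=x^0-z^0$ and $\delta_0=d(x^0)$. In steps 1 and 2 we replace $\Delta_k$ by zero for $k>n$. Define
$$v_k=\sum_{m\ge0}h_m\Delta_{k-m},\qquad S_j=\sum_{k>j}r^{k-j-1}\Delta_k,\qquad F(\zeta)=\sum_k\Delta_k\zeta^k.$$
In the complexification of $X$ we have $(gF,F)=(1+i\tau)|F|^2$, where $\tau=\tau(\zeta)$ is real and $|\tau|\le\tan\theta$. The Fourier series of $v_k$ is $hF$, and that of $S_j$ has norm $|F|/|1-r\zeta|$. Parseval's identity and Lemma 2 give
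$$\sum_{k=0}^n(g\Delta_k,v_k)\ge\Big(\frac12-\alpha\Big)(\delta_0^2+\sigma)+\frac a4\sum_{j\in\mathbb Z}|S_j|^2.\tag{1.6}$$

2\. We now bound the same sum from above. The term $k=0$ equals $\delta_0^2$. For $1\le k\le n$, summation by parts gives
$$v_k=\sum_{m\ge1}(w_m+\gamma ar^{m-1})(x^k-x^{k-m}),$$
where $w_m=u_{m-1}-u_m\ge0$ and $\sum w_m=1-\gamma$.

Recall that $\rho(x^j)=0$ for $j<0$. By Lemma 1, (1.2) and Cauchy's inequality, the terms containing $w_m$ contribute at most
$$\frac1{\cos\theta}\sum_mw_m\sum_{k=1}^n\delta_k\,\rho(x^{k-m})\le\frac{(1-\gamma)\sigma}{\cos\theta}.$$
In the remaining terms we use Lemma 1 with $y=z^j$, which gives $(g\Delta_k,x^k-x^j)\le(g\Delta_k,z^j-x^j)$. Since $|z^j-x^j|\le\kappa\delta_{j+1}$, these terms contribute at most
$$\gamma a\sum_{j=0}^{n-1}(gS_j,z^j-x^j)\le\frac a4\sum_j|S_j|^2+\frac{a\kappa^2\sigma}{\cos^2\theta}.$$
Comparing with (1.6), and using $1/\cos\theta\le1+\alpha$, we find
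$$\Big(\frac12-\alpha\Big)\sigma\le\delta_0^2+\Big(\frac{1/2-4\alpha}{\cos\theta}+\frac{\alpha}{2\cos^2\theta}\Big)\sigma\le\delta_0^2+\Big(\frac12-2\alpha\Big)\sigma.$$
Thus $\alpha\sigma\le d(x^0)^2$ for every $n$.

3\. The argument may be started at any iterate. The tails $\sigma_n=\sum_{k>n}\delta_k^2$ therefore satisfy
$$\alpha\sigma_n\le d(x^n)^2\le\kappa^2\delta_{n+1}^2=\kappa^2(\sigma_n-\sigma_{n+1}).$$
So $\sigma_n$ and $\delta_n$ tend to zero geometrically, and $x^n$ converges at a geometric rate. By (1.2) the limit belongs to $R$. ∎

*Note 1.* Using only common points $z$ in Lemma 1, one gets
$$|x^k-z|^2\le|x^{k-1}-z|^2-\delta_k^2+2\delta_k|x^{k-1}-z|\tan\theta.$$
This proves convergence when $2\kappa\tan\theta<1$. For an angle of one degree it covers $\kappa\le28$, whereas Theorem 1 covers $\kappa\le2^{37}$.

We turn to non-linear mappings. Let $f$ be strongly convex on $X$ with constant $1$, let $\nabla f$ be $L$-Lipschitz, and put $D(x,y)=f(x)-f(y)-(\nabla f(y),x-y)$. Let
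$$g=\nabla f+G,\qquad|G(x)-G(y)|\le\varepsilon|x-y|.\tag{1.7}$$
The farthest set may now be chosen either in the norm or, as in [1], by maximizing $\min_{x\in A_i}D(x,x^{k-1})$. Since $|x-y|^2\le2D(x,y)\le L|x-y|^2$, in both cases $\rho(x^{k-1})\le\sqrt L\,\delta_k$.

***Theorem 2***

Let $g$ satisfy (1.7), and let $N$ be a positive integer such that
$$32L^{3/2}\varepsilon\log_2(8N)\le1.\tag{1.8}$$
Then, whatever the condition number,
$$\sum_{k=1}^N\delta_k^2\le8L\,d(x^0)^2,\qquad\min_{0\le n<N}\rho(x^n)\le L\sqrt{8/N}\;d(x^0).$$
If the condition number $\kappa$ is finite and (1.8) holds with some $N\ge32L^2\kappa^2$, then $x^n$ converges geometrically to a point of $R$.

*Proof.* By (1.8), $\varepsilon<1$, so $g$ is strongly monotone and $2L$-Lipschitz. Let $z\in R$ be nearest to $x^0$. Put $x^k=z$ for $k<0$, and replace $x^k$ by $x^N$ for $k>N$. Write $\sigma=\sum_{k=0}^N\delta_k^2$ and $c=2L^{3/2}$. For $j<l$ put
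$$J(j,l)=\sum_{k=j+1}^l(G(x^k)-G(x^{k-1}),\,x^k-x^j),$$
and let $\Gamma(j,l)$ be the same sum with $g$ in place of $G$. Summing the identity
$$D(y,x^k)+D(x^k,x^{k-1})-D(y,x^{k-1})=(\nabla f(x^k)-\nabla f(x^{k-1}),\,x^k-y)$$
with $y=x^j$, we obtain
$$\frac12|x^l-x^j|^2+\frac12\sum_{k=j+1}^l\delta_k^2\le\Gamma(j,l)+|J(j,l)|.\tag{1.9}$$
For $j\ge0$, Lemma 1 gives $\Gamma(j,l)\le c\,\delta_{j+1}\sum_{k=j+1}^l\delta_k$. For $j<0\le l$, only the term $k=0$ can be positive, and $\Gamma(j,l)\le2L\delta_0^2$. For $l<0$ the sum vanishes.

We estimate $J$ by repeated subdivision, as in Young's treatment of Stieltjes sums [9]. Put
$$V_m=\frac1m\sum_{j\in\mathbb Z}|x^{j+m}-x^j|^2,\qquad W_m=\frac1m\sum_{j\in\mathbb Z}|J(j,j+m)|.$$
From (1.9) and Cauchy's inequality, $V_m\le2c\sigma+2W_m$. For $j<l<n$,
$$J(j,n)=J(j,l)+J(l,n)+(G(x^n)-G(x^l),\,x^l-x^j).$$
Hence $W_{2m}\le W_m+\varepsilon V_m/2$, and so
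$$W_{2m}+c\sigma\le(1+\varepsilon)(W_m+c\sigma).$$
Also $W_1\le\varepsilon\sigma$. Let $m=2^t$ be the least power of two with $m\ge2N$. Then $t+1\le\log_2(8N)$, and (1.8) gives
$$W_m\le\big((1+\varepsilon)^{t+1}-1\big)c\sigma\le2(t+1)\varepsilon c\sigma\le\sigma/8.$$
At least $m-N\ge m/2$ of the numbers $J(j,j+m)$ equal $J(-1,N)$. Thus $|J(-1,N)|\le\sigma/4$. Now (1.9) with $j=-1$, $l=N$ gives $\sigma\le8L\delta_0^2$, and both estimates follow.

Under the last hypothesis, $d$ is halved in fewer than $N$ steps, along a path of length at most $\sqrt{8LN}\,d(x^0)$. Repeating this gives geometric convergence. ∎

## 2. Cycles in systems of linear equations

We show that the exponent in Theorem 1 is exact, even for finitely many hyperplanes and with no ties in the control.

***Theorem 3***

For every $0<\theta\le\pi/4$ there exist a finite-dimensional space, a mapping (1.3), and $M=\lfloor6\cdot2^{\pi/(2\theta)}\rfloor$ hyperplanes such that:

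(1) their only common point is $0$, and their condition number is at most $5\cdot2^{\pi/(4\theta)}$;

(2) some relaxation sequence is periodic and non-constant, and the farthest hyperplane is unique at each of its steps.

*Proof.* Put $\alpha_0=2\theta/\pi\le1/2$. Note that $M\ge24$.

1\. For $0\le\alpha\le\alpha_0$ write $(1-\zeta)^{-\alpha}=\sum b_l\zeta^l$, and put
$$\beta_l=\Big(1-\frac lM\Big)b_l,\qquad q(\zeta)=\sum_{l=0}^{M-1}\beta_l\zeta^l,\qquad Q=q(1).$$
The sums $\sum_{l<M}(M-l)b_l$ and $\sum_{l<M}(M-l)^2b_l$ are the coefficients of $\zeta^{M-1}$ in $(1-\zeta)^{-\alpha-2}$ and $(1+\zeta)(1-\zeta)^{-\alpha-3}$. It follows that
$$Q=\prod_{l=2}^M\Big(1+\frac\alpha l\Big),\qquad\sum_{l=0}^{M-1}(M-l)\beta_l=Q\,\frac{2M+\alpha}{2+\alpha}.$$
For $0\le n<M$ put
$$E_n=\sum_{l=1}^n\Big(\frac QM-\beta_l\Big).$$
Up to sign, these numbers will be the residuals of the equations along the cycle. Their sum is
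$$\sum_{n=0}^{M-1}E_n=M+\frac{Q(M-1)}2-Q\,\frac{2M+\alpha}{2+\alpha}<M\Big(1-Q\,\frac{2-\alpha}{2(2+\alpha)}\Big).$$
At $\alpha=0$ the sum equals $(M-1)/2>0$. At $\alpha=\alpha_0$ it is negative. Indeed, $1+\alpha/l\ge(1+1/l)^\alpha$, so at this value
$$Q\ge\Big(\frac{M+1}2\Big)^{\alpha}\ge2\cdot3^{\alpha}\ge2\,\frac{2+\alpha}{2-\alpha}.$$
The last inequality follows from the convexity of $\ln\frac{2+\alpha}{2-\alpha}$ on $[0,1]$. By continuity we can fix $\alpha\in(0,\alpha_0)$ for which
$$\sum_{n=0}^{M-1}E_n=0.\tag{2.1}$$

2\. We claim that
$$|E_n|<E_{M-1}\qquad(0\le n<M-1).\tag{2.2}$$
The $\beta_l$ decrease strictly from $\beta_0=1$. So $E_n$ is a strictly convex sequence, with $E_0=0$ and $E_{M-1}=1-Q/M>0$. This gives $E_n<E_{M-1}$.

Suppose that $E_m\le-E_{M-1}$ for some $m$. By convexity, both $\sum_{n<m}E_n$ and $\sum_{n\ge m}E_n$ are at most zero. The first is negative if $m\ge2$, and the second is negative if $m\le M-3$. This contradicts (2.1) and proves (2.2).

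3\. Let $X$ be the quotient of $\mathbb R^M$ by the constant vectors. Let $e_k$, with $k$ taken modulo $M$, be the images of the coordinate vectors. Define a bilinear form by
$$B(e_k,e_{k+l})=\beta_l-Q/M\qquad(0\le l<M).$$
Its matrix is circulant with zero row and column sums, so $B$ is well defined on $X$. On the non-constant Fourier vectors the matrix has the eigenvalues $q(\zeta)$, where $\zeta^M=1$ and $\zeta\ne1$.

The polynomial $q$ is a Fejér mean of $(1-\zeta)^{-\alpha}$. Its values on the unit circle are therefore averages of the boundary values of that function. Those values have argument at most $\theta$ in modulus, and real part at least $2^{-\alpha}\cos\theta\ge1/2$. These conditions define a convex set, so
$$|\arg q(\zeta)|\le\theta,\qquad\operatorname{Re}q(\zeta)\ge1/2.\tag{2.3}$$
Thus the symmetric part of $B$ is positive definite. We take it as the scalar product, and define $g$ by $(gu,v)=B(u,v)$. The Fourier vectors remain orthogonal, and $g$ has the eigenvalues $q(\zeta)/\operatorname{Re}q(\zeta)$ on them. Hence (1.3) holds.

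4\. Put $A_k=\{x:(ge_k,x)=0\}$. By cyclic symmetry $\nu=|ge_k|$ does not depend on $k$, and $\nu^2\le(1-Q/M)/\cos^2\theta\le2$. By (2.3) we have $|q|^2\ge\frac12\operatorname{Re}q$, so Parseval's identity gives
$$M\nu^2\rho(x)^2\ge\sum_kB(e_k,x)^2\ge\tfrac12|x|^2.$$
Therefore $R=\{0\}$ and $\kappa\le2\sqrt M<5\cdot2^{\pi/(4\theta)}$.

5\. Since $\sum e_k=0$, there are points $y_k$, with $k$ taken modulo $M$, such that $y_k-y_{k-1}=e_k$ and $\sum y_k=0$. By construction,
$$(ge_k,\,y_k-y_{k+n})=E_n\qquad(0\le n<M).$$
Summing over $n$ and using (2.1), we get $y_k\in A_k$. Consequently $\operatorname{dist}(y_{k+n},A_k)=|E_n|/\nu$.

By (2.2), $A_k$ is the unique hyperplane farthest from $y_{k-1}$. The vector $g(y_k-y_{k-1})$ is normal to $A_k$, so the next iterate is $y_k$. ∎

*Note 2.* Let $\kappa^*(\theta)$ be the supremum of those $\kappa$ for which the process always converges to a common point, under (1.3), on families with condition number at most $\kappa$. Theorems 1 and 3 give
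$$\frac{\pi}{4\theta}-8\le\log_2\kappa^*(\theta)\le\frac{\pi}{4\theta}+3\qquad(0<\theta\le\pi/4).$$
Taking $f=|x|^2/2$ and $G=K$, we also see that the logarithm in (1.8) cannot be replaced by a function of smaller order.

*Note 3.* Theorem 1 has no analogue for the cyclic control. Let $X=\mathbb C$ and $\theta=\pi/(2m)$ with $m\ge2$, and let $g$ be multiplication by $1+i\tan\theta$. The points $y_k=e^{i\pi k/m}$ satisfy $(g(y_k-y_{k-1}),y_k)=0$. They form a periodic sequence for cyclic relaxation over the $m$ lines $\mathbb Ry_k$. Here $\theta$ is arbitrarily small and $\kappa\le\sqrt2$. This is the polygon underlying Asplund's example on the cyclic monotonicity of rotations [10].

The space in Theorem 3 has exponentially large dimension. If no bound on $\kappa$ is demanded, a dimension polynomial in $1/\theta$ is both necessary and sufficient for a cycle.

***Theorem 4***

Let $g$ satisfy (1.3), let the $A_i$ be hyperplanes with a common point, and let $\dim X=p<\infty$.

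(1) If $\tan\theta\le1/(20\sqrt p)$, every relaxation sequence with the maximal-distance control converges geometrically to a point of $R$.

(2) For every $0<\theta\le\pi/4$ there is a finite system with property (2) of Theorem 3 and with $p\le C\theta^{-3}$, where $C$ is an absolute constant.

*Proof of* (1). Put $\varepsilon=\|K\|$ and $\eta=\varepsilon\sqrt p\le1/20$. Place the origin at the point of $R$ nearest to $x^0$, so that $\rho$ is a seminorm. We first find an operator $T$ such that
$$g^*T-T^*g=2K,\qquad\rho(Tx)\le\eta\rho(x),\qquad\|T\|\le5\eta.\tag{2.4}$$
We may assume here that $\rho$ is a norm. Otherwise we use $\rho+t|\cdot|$ and take a limit point of the operators as $t\to0$.

By John's theorem [11] there is a positive definite $H$ with $\rho(x)^2\le(Hx,x)\le p\,\rho(x)^2$. Let $\Phi(t)=\exp(-tg^{-1}H)$. Along $y(t)=\Phi(t)y$ we have $\frac{d}{dt}(Hy(t),y(t))=-2|y'(t)|^2$. Hence $\Phi$ decays exponentially, and
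$$\int_0^\infty|\Phi'(t)y|^2\,dt=\tfrac12(Hy,y).\tag{2.5}$$
Put
$$U=\Phi g^{-1},\qquad Z=2\int_0^\infty U^*KU\,dt,\qquad T=ZH.$$
Then $Z^*=-Z$, $Ug=\Phi$ and $UH=-\Phi'$. Therefore
$$g^*T-T^*g=-2\int_0^\infty(\Phi^*K\Phi)'\,dt=2K.$$
By (2.5), $|(Tx,Hy)|\le\varepsilon(Hx,x)^{1/2}(Hy,y)^{1/2}$. This means that $\|H^{1/2}TH^{-1/2}\|\le\varepsilon$, which gives $\rho(Tx)\le\eta\rho(x)$.

Take an orthonormal eigenbasis of $H$, with the eigenvalues in decreasing order. By the last operator bound, the upper triangular part of $T$ has Frobenius norm at most $\eta$. Since $T-T^*=2K+KT+T^*K$,
$$\|T\|_F\le2\eta+\|T-T^*\|_F\le4\eta+2\varepsilon\|T\|_F.$$
This completes the proof of (2.4).

The operator $W=(1+T^*)g$ is now symmetric, and $\|W-1\|\le7\eta$. The vector $g\Delta_k$ is normal to a farthest hyperplane, which contains $0$ and $x^k$. Hence
$$(g\Delta_k,x^{k-1})=-\delta_k^2,\qquad|g\Delta_k|\,\rho(x^{k-1})=\delta_k^2.$$
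By (2.4), $|(g\Delta_k,Tx^{k-1})|\le\eta\delta_k^2$. Consequently
$$(Wx^k,x^k)-(Wx^{k-1},x^{k-1})=2(g\Delta_k,x^{k-1}+Tx^{k-1})+(W\Delta_k,\Delta_k)\le-(1-9\eta)\delta_k^2.$$
It follows that $\sum_{k\ge1}\delta_k^2\le3d(x^0)^2$. The seminorms $d$ and $\rho$ have the same kernel, so the condition number is finite. We conclude as in step 3 of Theorem 1.

*Proof of* (2). We choose frequencies at random, following Bourgain's construction of small sums of sines [12]. Let $M\ge5$ be odd. Give each frequency $\omega=2\pi j/M$, $1\le j\le(M-1)/2$, the mass
$$\mu(\omega)=\frac1M\Big(\frac1{\sin(\omega/2)}+4\sin\frac\omega2\Big).$$
The total mass $\Lambda$ lies between two positive constant multiples of $\ln M$. Choose $M$ so that $\Lambda\ge2+8/\theta$ and $\ln M=O(1/\theta)$. Summing Dirichlet kernels and cosines over the roots of unity gives, for $1\le n\le M-1$,
$$\sum_\omega\mu(\omega)\sin\big((n-\tfrac12)\omega\big)=\frac{M+1-2n}{2M}+\mathbf 1_{n=1}.$$

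Draw $\omega_1,\dots,\omega_m$ independently from $\mu/\Lambda$, and put
$$s_n=\frac\Lambda m\sum_j\sin\big((n-\tfrac12)\omega_j\big),\qquad c_n=\frac\Lambda m\sum_j\cos\big((n-\tfrac12)\omega_j\big).$$
By Hoeffding's inequality, $s_n$ differs from its mean by more than $1/8$ with probability at most $2\exp(-m/(128\Lambda^2))$. So for some $m=O(\Lambda^2\ln M)=O(\theta^{-3})$ there is a choice of frequencies with
$$5/4\le s_1\le2,\qquad|s_n|\le5/8\le s_1/2\quad(2\le n\le M-1).$$
Moreover $s_0=-s_1$, $c_0=c_1\ge\Lambda-s_1$, and $|c_n|\le\Lambda$.

Put $\varepsilon=s_1/c_1\le\theta/4$. Then $s_n+\varepsilon c_n$ equals $0$ for $n=0$ and $2s_1$ for $n=1$, while
$$|s_n+\varepsilon c_n|\le s_1/2+(1+\varepsilon)s_1<2s_1\qquad(2\le n\le M-1).$$

Regard $X=\mathbb C^m$ as a real space, and let $g$ be multiplication by $1+i\varepsilon$. Put $y_k=(r_je^{ik\omega_j})_{j=1}^m$, where $2r_j^2\sin(\omega_j/2)=\Lambda/m$. Direct calculation gives
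$$(g(y_k-y_{k-1}),\,y_{k-n})=-(s_n+\varepsilon c_n).$$
Let $A_k$ be the hyperplane through $0$ with normal $g(y_k-y_{k-1})$. These normals have equal length. Thus $y_k\in A_k$, and $A_k$ is the unique hyperplane farthest from $y_{k-1}$. The points $y_k$ form the required periodic relaxation sequence. ∎
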